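# Convex Reconstruction of Flat Sparse Matrix Signals: The Optimal Number of Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract** *A matrix is flat if its columns have equal $l_1$-norms. Tian proposed reconstructing flat sparse matrices by minimizing $|||X|||_1=\max_j|\mathbf x_j|_1$. We ask how many measurements flatness can save when the operator is designed freely and must work for a whole class of signals. The answer has three parts. First, the costs of the columns add up. For $n$-by-$d$ signals with $s$-sparse columns, $s\ge2$, at least $r$ of which have the maximal norm, the optimal number is $(d-r)n+\Theta(rs\log(en/s))$. Second, flatness does help when most columns have one nonzero entry. For flat signals with at most $d+t$ nonzero entries, $1\le t\le d$, this regularizer needs $\Theta(d+t\log n)$ measurements, while $l_1$-minimization needs $\Theta(d+d\log n/\log(1+d/t))$. Third, for square signals that are flat and $s$-sparse in both rows and columns, the two-sided regularizer still needs $\Theta(ns\log(en/s))$ measurements once $s$ exceeds an absolute constant.*

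## 1 Introduction

Reconstructing every $s$-sparse vector in $R^n$ by $l_1$-minimization takes $\Theta(s\log(en/s))$ measurements for $s\ge2$, although $2s$ measurements determine the vector. A matrix signal may have further structure, and a suitable regularizer might use it to avoid the logarithm. Tian [1] studies matrices whose columns are sparse and have equal $l_1$-norms, with the regularizer $|||X|||_1=\max_j|\mathbf x_j|_1$. We ask whether this flatness ever reduces the number of measurements.

There is a reason to expect that it does. A null vector defeats this program only if *all* of its columns are compressible (Theorem 3.1). An operator that couples the columns might therefore pay the logarithm once rather than in every column.

Earlier lower bounds do not decide the question.

- The bounds of Linial and Novik [3] and of Foucart, Pajor, Rauhut and Ullrich [2] use a large family of signals whose pairwise differences are reconstructed. Here those differences would have to be nonzero in every column, which limits the family to the size available for one column.
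- Theorem 5.3 of [1] avoids this obstacle by assuming that non-flat signals are also reconstructed. We show that this assumption already forces more than $n^2-n$ measurements.
- Dirksen and Ullrich [4] prove a bound of order $ds\log(en/s)$ for $d$ columns and large $s$. They assume a stability inequality with a fixed constant, which exact reconstruction does not provide.
- For the analogous projections of products of simplices, Matschke, Pfeifle and Pilaud [5] obtain sharp bounds by topology. No logarithm occurs there.

For exact reconstruction of flat signals, the known arguments give a lower bound of order $ds+s\log(en/s)$.

**Contributions and Paper Organization** Sec. 3 gives a necessary and sufficient null space condition. Sec. 4 determines the optimal number of measurements, up to an absolute constant, for every class specified by column sparsities. The result is exact for 1-sparse columns and within two measurements per column for 2-sparse columns. The method also gives a sharp colorful version of the Danzer–Grünbaum theorem [6]. Sec. 5 proves an unbounded advantage over $l_1$-minimization, with matching bounds for both programs. Sec. 6 treats the two-sided regularizer suggested in [1, sec. 7], which requires a different argument.

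The lower bounds in sec. 4 and 5 measure the dimension of a self-similar set. Superposing sparse vectors at geometric scales is an idea of Do Ba, Indyk, Price and Woodruff [7], who used it for randomized stable recovery. Here it lets each column become compressible at its own scale.

## 2 Problems, Concepts and Known Facts

**Conventions and Notations**: Signals are nonzero real $n$-by-$d$ matrices $X=(\mathbf x_1,\dots,\mathbf x_d)$ with $n\ge2$. The sum of the absolute values of all entries is $|X|_1$. Logarithms without a base are natural, and $\asymp$ means equality up to absolute constant factors.

For a vector or matrix $h$ and an index set $S$ with complement ${\sim}S$, put
$$\mu_S(h):=|h_S|_1-|h_{\sim S}|_1 .$$
This function is 1-Lipschitz for $|\cdot|_1$. If $x$ has support $S$, then
$$|x+h|_1\ge|x|_1-\mu_S(h).\tag{2.1}$$
If moreover $x_ih_i\le0$ on $S$, then for all small $\theta>0$
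$$|x+\theta h|_1=|x|_1-\theta\mu_S(h).\tag{2.2}$$

### 2.1 Basic Problems

Given a linear operator $\Phi:R^{n\times d}\to R^m$, we minimize one of the following subject to $\Phi(Z)=\Phi(X)$.

*Problem* $MP_\infty$: $\quad |||Z|||_1=\max_j|\mathbf z_j|_1$.

*Problem* $MP_q$, $1\le q<\infty$: $\quad\sum_j|\mathbf z_j|_1^q$.

*Problem* $MP_F$, for $d=n$: $\quad F(Z):=\max(|||Z|||_1,|||Z^T|||_1)$.

Thus $MP_1$ is $l_1$-minimization and $MP_2$ uses the exclusive lasso penalty [8]. We say that $\Phi$ *reconstructs* $X$ if $X$ is the unique minimizer. For a class $\mathcal C$, the numbers $m_\infty(\mathcal C)$, $m_q(\mathcal C)$ and $m_F(\mathcal C)$ are the least $m$ for which one operator reconstructs all of $\mathcal C$ via the respective problem.

### 2.2 Related Concepts

Column $j$ is *maximal* if $|\mathbf x_j|_1=|||X|||_1$, and $X$ is *flat* if all its columns are maximal. The *profile* of $X$ is $\mathbf s=(s_1,\dots,s_d)$, where $s_j=|\mathrm{supp}\,\mathbf x_j|$ for a maximal column and $s_j=\infty$ otherwise. Define the closed cones
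$$T_s:=\{h\in R^n:\mu_S(h)\ge0\text{ for some }|S|\le s\},\qquad T_\infty:=R^n,\qquad T_{\mathbf s}:=T_{s_1}\times\dots\times T_{s_d}.$$
Let $\kappa(s)$ be the least number of rows of a matrix whose kernel meets $T_s$ only in $0$. This is the optimal number of measurements for $l_1$-minimization on a single $s$-sparse vector.

The *cost* of a column is $\varphi(1):=2$, $\varphi(\infty):=n$, and
$$\varphi(s):=k\log_2(2\lfloor n/k\rfloor),\qquad k=\lfloor s/2\rfloor,\quad 2\le s\le n.$$
Since $s/3\le k\le s-1$ and $2\lfloor n/k\rfloor\ge2n/s$, we have
$$(s/3)\log(en/s)\le\varphi(s)\le(s-1)\log_2(2n)\qquad(2\le s\le n).\tag{2.3}$$

### 2.3 Fundamental Facts

**FACT 2.1** (Kashin, Garnaev–Gluskin; see [2]) For $1\le m<N$, some $m$-by-$N$ matrix satisfies $|h|_2\le C(\log(eN/m)/m)^{1/2}|h|_1$ on its kernel. Hence, for $1\le t\le N$ and $0<\alpha\le1$, some matrix with $O(\alpha^{-2}t\log(eN/t))$ rows satisfies $|h_S|_1<\alpha|h|_1$ for all nonzero kernel vectors and all $|S|\le t$. In particular $\kappa(s)=O(s\log(en/s))$.

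**FACT 2.2** (Novik [9]) For $k\ge2$ there is a centrally symmetric 2-neighborly $k$-polytope with $2^{k-1}+2$ vertices. By Donoho's equivalence between neighborliness and $l_1$-reconstruction [10], this gives $\kappa(2)\le2+\lceil\log_2(n-1)\rceil<\log_2(2n)+2$.

**FACT 2.3** (Prékopa [11]) Marginals of log-concave functions are log-concave.

**FACT 2.4** If a closed cone $Q$ meets $\ker\Phi$ only in $O$, then by compactness there is $\lambda>0$ with $|\Phi(H)|_2\ge\lambda|H|_1$ on $Q$.

**FACT 2.5** Let $A$ have unit columns whose pairwise inner products have absolute value at most $1-\delta$, where $\delta>0$. If $Ah=0$, pairing with column $i$ gives $|h_i|\le(1-\delta)(|h|_1-|h_i|)$. Hence $|h|_\infty\le(1/2-\delta/4)|h|_1$. Taking $n$ pairwise non-parallel unit vectors in $R^2$ gives $\kappa(1)\le2$.

## 3 Basic Condition on Uniform Reconstruction

**Theorem 3.1** $\Phi$ reconstructs every signal of profile $\mathbf s$ via $MP_\infty$ if and only if $\ker\Phi\cap T_{\mathbf s}=\{O\}$.

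*Proof* Let $X$ have profile $\mathbf s$ and let $|||X+H|||_1\le|||X|||_1$. Then $|\mathbf x_j+\mathbf h_j|_1\le|\mathbf x_j|_1$ for each maximal column, so $H\in T_{\mathbf s}$ by (2.1). This proves sufficiency.

Conversely, let $O\ne H\in\ker\Phi\cap T_{\mathbf s}$. For finite $s_j$, choose $S_j$ of size $s_j$ with $\mu_{S_j}(\mathbf h_j)\ge0$. Let $\mathbf x_j$ have support $S_j$ and entries $\pm1/s_j$, with signs opposite to those of $\mathbf h_j$. Put $\mathbf x_j=0$ when $s_j=\infty$. Then $X$ has profile $\mathbf s$, and (2.2) gives $|||X+\theta H|||_1\le|||X|||_1$ for small $\theta>0$. □

*Remark* 3.1: For a flat profile, no column norm increases from $X$ to $X+\theta H$. Our lower bounds for flat profiles therefore apply to every regularizer that is a nondecreasing function of the column $l_1$-norms, even one chosen with knowledge of $X$.

*Remark* 3.2: Measurement numbers need not add over a product of cones. The ratio $|x|_1/|x|_2$ is nonconstant on every plane through $0$, and by compactness its oscillation on such planes is bounded below. So for large $M$, both cones
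$$T_\pm=\{0\}\cup\{x\ne0:\cos(M|x|_1/|x|_2)=\pm1\}$$
meet every such plane nontrivially. Each needs at least $n-1$ measurements. Yet the $n$ measurements $(x,y)\mapsto x-y$ suffice for $T_+\times T_-$.

## 4 Number of Measurements for Reconstruction via Solving $MP_\infty$

### 4.1 Necessary Condition

Strings of length $L$ are indexed by $0\le l<L$. For $0<\varepsilon<1$ put $\rho:=\varepsilon/(1-\varepsilon)$.

**Lemma 4.1** Let $\mathcal D$ be a finite set, $v:\mathcal D\to R^m$ a map and $c>0$. Suppose that for every $L$, any two distinct strings $(D_l),(D'_l)\in\mathcal D^L$ satisfy
$$\Big|\sum_l\varepsilon^l\big(v(D_l)-v(D'_l)\big)\Big|_2\ge c\varepsilon^L .$$
Then $|\mathcal D|\le\varepsilon^{-m}$.

*Proof* The points $\sum_l\varepsilon^lv(D_l)$ are $c\varepsilon^L$-separated and lie in a ball whose radius $R_0$ is independent of $L$. Comparing volumes gives $|\mathcal D|^L\le(1+2R_0/(c\varepsilon^L))^m$. Take $L$-th roots and let $L\to\infty$. □

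**Lemma 4.2** Let $(u_l)$ and $(u'_l)$ be strings of signed coordinate vectors that first differ at $l_0$, and let $h=\sum_l\varepsilon^l(u_l-u'_l)$. There are a set $S$ of size one or two and a set $S'$ of size one such that
$$\mu_S(h)\ge2(1-\rho)\varepsilon^{l_0},\qquad \mu_{S'}(h)\ge-2\rho\,\varepsilon^{l_0}.$$

*Proof* Write $h=\varepsilon^{l_0}(z+e)$ with $z=u_{l_0}-u'_{l_0}$ and $|e|_1\le2\rho$. The vector $z$ has $|z|_1=2$, and its nonzero entries are either two of modulus 1 or one of modulus 2. Let $S$ be its support and $S'$ one element of $S$. Then $\mu_S(z)=2$ and $\mu_{S'}(z)\ge0$. The Lipschitz property gives the claim. □

**Theorem 4.1** If $\ker\Phi\cap T_{\mathbf s}=\{O\}$, then $m\ge\sum_j\varphi(s_j)$.

*Proof* In column $j$ choose disjoint sets of cells, called boxes:

- two singletons if $s_j=1$;
- $n$ singletons if $s_j=\infty$;
- otherwise $k=\lfloor s_j/2\rfloor$ boxes of size $\lfloor n/k\rfloor$.

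Let $\mathcal D$ consist of the matrices with exactly one entry $\pm1$ in each box and zeros elsewhere. Then $\log_2|\mathcal D|=\sum_j\varphi(s_j)$.

Fix $\varepsilon<1/2$, so that $\rho<1$. For two distinct strings let $H=\sum_l\varepsilon^l(D_l-D'_l)$. We claim that $H\in T_{\mathbf s}$. If $s_j=1$, then $\mathbf h_j$ has at most two nonzero entries and so lies in $T_1$. If $2\le s_j\le n$, then on each box $\mathbf h_j$ either vanishes or, by Lemma 4.2, has at least half of its norm on at most two cells. There are at most $s_j$ such cells in total, so $\mathbf h_j\in T_{s_j}$. The case $s_j=\infty$ is trivial.

The strings differ in some box, so Lemma 4.2 also gives $|H|_1\ge2(1-\rho)\varepsilon^L$. By FACT 2.4, Lemma 4.1 applies with $v=\Phi$. Hence $|\mathcal D|\le\varepsilon^{-m}$. Let $\varepsilon\uparrow1/2$. □

### 4.2 Sufficient Condition

If the profile is known, each column can be measured separately. The next result shows that it need not be known. For an invertible $n$-by-$n$ matrix $A$, let $\kappa_A(s)$ be the least $k$ such that the first $k$ rows of $A$ have no common zero in $T_s\setminus\{0\}$.

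**Theorem 4.2** For every such $A$ there is a sequence of $nd$ linear functionals such that each signal, of any profile $\mathbf s$, is reconstructed via $MP_\infty$ from the first $\sum_j\kappa_A(s_j)$ of them. Moreover, $A$ can be chosen with $\kappa_A(s)=O(\varphi(s))$ for all $s$.

*Proof* Fix a small $\varepsilon>0$. To a polynomial $P$ assign the functional
$$H\mapsto\sum_{j=1}^d\sum_{i=1}^n\varepsilon^i(A\mathbf h_j)_i\,P^{(i-1)}(j),$$
and take $P(z)=1,z,z^2,\dots$ in turn. Fix $\mathbf s$, and put $k_j=\kappa_A(s_j)$ and $m=\sum_jk_j$. With $\gamma(z)=(1,z,\dots,z^{m-1})$, the first $m$ functionals form the operator
$$\Phi(H)=\sum_{j,i}\varepsilon^i(A\mathbf h_j)_i\,\gamma^{(i-1)}(j).$$

The $m$ vectors $\gamma^{(i-1)}(j)$ with $i\le k_j$ are linearly independent, because a nonzero polynomial of degree less than $m$ has fewer than $m$ zeros counted with multiplicity. For $H\in T_{\mathbf s}$ it follows that
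$$|\Phi(H)|_2\ge c\sum_j\varepsilon^{k_j}\sum_{i\le k_j}|(A\mathbf h_j)_i|-C\sum_j\varepsilon^{k_j+1}|\mathbf h_j|_1\ge(c'-C\varepsilon)\sum_j\varepsilon^{k_j}|\mathbf h_j|_1 .$$
The last step applies FACT 2.4 to each column. The positive numbers $c,c',C$ depend on $A$ and $\mathbf s$ but not on $\varepsilon$. There are finitely many profiles, so one $\varepsilon$ gives $\ker\Phi\cap T_{\mathbf s}=\{O\}$ for all of them. Now apply Theorem 3.1.

To choose $A$, list the rows of matrices attaining $\kappa(1),\kappa(2),\kappa(4),\dots$, over the powers of two up to $n$, followed by the rows of the identity. Delete each row that depends linearly on earlier ones. Then $\kappa_A(1)\le2$. For $2\le s\le n/2$, summing the bounds of FACT 2.1 gives $\kappa_A(s)=O(s\log(en/s))$. For larger $s$ use $\kappa_A(s)\le n$. The claim follows from (2.3). □

*Remark* 4.1: The use of osculating flags of the moment curve is related to the constructions in [5] and [12].

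**Theorem 4.3** (1) If $\mathcal C$ is the class of all signals whose profile lies in a given nonempty set $\mathcal P$, then
$$m_\infty(\mathcal C)\asymp\max_{\mathbf s\in\mathcal P}\sum_j\varphi(s_j).$$

(2) Let $\mathcal C_{s,r}$ be the class of signals with $s$-sparse columns and at least $r\ge1$ maximal columns. Then
$$r\varphi(s)\le m_\infty(\mathcal C_{s,r})-(d-r)n\le r\kappa(s).$$
The middle quantity equals $2r$ for $s=1$. It lies between $r\log_2(2n)$ and $r\log_2(2n)+2r$ for $s=2$. It is $\Theta(rs\log(en/s))$ for all $2\le s\le n$.

*Proof* Part (1) combines Theorems 3.1, 4.1 and 4.2.

For the lower bound in (2), take the profile with $r$ entries $s$ and $d-r$ entries $\infty$. The signal constructed in the proof of Theorem 3.1 belongs to $\mathcal C_{s,r}$, so Theorem 4.1 applies. For the upper bound, use Theorem 4.2 with $\kappa_A(s)=\kappa(s)$. The special cases follow from (2.3) and FACTs 2.1, 2.2 and 2.5. □

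*Remark* 4.2: With $r=d$, this shows that coupling the columns of a flat $s$-sparse signal saves at most a constant factor. With $r=1$, it shows that reconstructing all column-sparse signals takes more than $(d-1)n$ measurements. In particular, the sufficiency assertion of [1, Theorem 3.1] needs the flatness assumption.

### 4.3 A Colorful Danzer–Grünbaum Theorem

The same argument gives an exact geometric statement. Its case $d=1$ is the bound of [6] on antipodal sets.

**Theorem 4.4** Let $A_1,\dots,A_d\subset R^m$ be finite sets with at least two points each. Suppose that for every choice of pairs $a_j\ne b_j$ in $A_j$ there is one linear functional that, on each $A_j$, is nonconstant, maximal at $a_j$ and minimal at $b_j$. Then $\prod_j|A_j|\le2^m$.

*Proof* Fix one such functional for each of the finitely many choices. Let $\mathcal D=\prod_jA_j$, let $v$ be the sum of the components, and take $\varepsilon<1/2$.

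Given two distinct strings, let $J$ be the set of components in which they differ. For $j\in J$, let $l_j$ be the first position of difference and $a_j,b_j$ the entries there. Choose the other pairs arbitrarily, and let $u$ be the corresponding functional. Since $u(a_j-b_j)>0$ is the oscillation of $u$ on $A_j$,
$$u\Big(\sum_l\varepsilon^l\big(v(D_l)-v(D_l')\big)\Big)\ge(1-\rho)\sum_{j\in J}\varepsilon^{l_j}u(a_j-b_j).$$
Only finitely many functionals occur, so Lemma 4.1 applies. Let $\varepsilon\uparrow1/2$. □

Equality holds for the vertex sets of cubes in complementary coordinate subspaces.

## 5 Number of Measurements for Reconstruction via Solving $MP_q$

Let $\mathcal F_t$ be the class of flat signals with at most $d+t$ nonzero entries. Every column has at least one, and the positions of the others are unrestricted.

**Theorem 5.1** For $1\le t\le d$ and $1\le q<\infty$,
$$m_\infty(\mathcal F_t)\asymp d+t\log n,\qquad m_q(\mathcal F_t)\asymp d+\frac{d\log n}{\log(1+d/t)} .$$

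*Proof* By (2.3), each profile in $\mathcal F_t$ has total cost at most $2d+t\log_2(2n)$. The profile with $t$ twos and $d-t$ ones costs at least $d+t\log_2n$. So Theorem 4.3 gives the first formula.

*Lower bound for $m_q$.* A flat signal reconstructed via $MP_q$ is also reconstructed via $MP_\infty$, so $m_q(\mathcal F_t)\ge2d$.

Suppose $\Phi$ reconstructs $\mathcal F_t$ via $MP_q$. Call $S$ *admissible* if it meets every column and $|S|\le d+t$. Given $H\in\ker\Phi$ and an admissible $S$, take $X$ with support $S$, column norms 1 and signs opposite to those of $H$. By (2.2),
$$\sum_j|\mathbf x_j+\theta\mathbf h_j|_1^q=d-q\theta\mu_S(H)+O(\theta^2).$$
Hence $\mu_S\le0$ on $\ker\Phi$. By the Lipschitz property, $\mu_S(H)$ is at most the $l_1$-distance from $H$ to $\ker\Phi$. So there is $\lambda>0$ such that $|\Phi(H)|_2\ge\lambda\mu_S(H)$ for all $H$ and all admissible $S$.

Let $\mathcal D$ consist of the $(2n)^d$ matrices whose columns are signed coordinate vectors. Take $\varepsilon<t/(d+t)$, so that $\rho<t/d$. For two distinct strings form $H=\sum_l\varepsilon^l(D_l-D'_l)$. Put $\omega_j=\varepsilon^{l_j}$ if column $j$ first differs at $l_j$, and $\omega_j=0$ if it never differs.

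Let $J$ index $t$ largest values among the $\omega_j$. Use the first set of Lemma 4.2 in the columns of $J$ and the second set in the others, taking any single cell when $\omega_j=0$. The resulting $S$ is admissible, and
$$\mu_S(H)\ge2\sum_{j\in J}\omega_j-2\rho\sum_j\omega_j\ge2(t/d-\rho)\sum_j\omega_j\ge2(t/d-\rho)\varepsilon^L .$$
Lemma 4.1 gives $(2n)^d\le\varepsilon^{-m}$. Letting $\varepsilon\uparrow t/(d+t)$ yields
$$m\ge d\log(2n)/\log(1+d/t).$$

*Upper bound for $m_q$.* By the power mean inequality, a flat signal reconstructed via $MP_1$ is reconstructed via every $MP_q$. So let $q=1$. Put
$$x=d/t,\qquad \beta=x^{-1/8}/4,\qquad \delta=\beta^2/2,\qquad k=1+\big\lceil\log(2n)/\log(2x^{1/8})\big\rceil .$$

Take a maximal family of unit vectors in $R^k$ with $|v\pm v'|_2\ge\beta$ for distinct members, and let $N$ be its size. The balls of radius $2\beta$ about the points $\pm v$ cover the shell $1-\beta\le|y|_2\le1+\beta$. Therefore
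$$2N(2\beta)^k\ge(1+\beta)^k-(1-\beta)^k\ge2\beta,$$
which gives $N\ge n$. Any $n$ of these vectors form a matrix $A$ as in FACT 2.5.

Measure $A\mathbf x_j$ for every $j$. Also apply to the whole of $X$ the matrix of FACT 2.1 with parameters $t$ and $\alpha=\delta/4$. An admissible $S$ consists of one cell per column and at most $t$ further cells. So every nonzero null vector satisfies
$$|H_S|_1<(1/2-\delta/4)|H|_1+(\delta/4)|H|_1=|H|_1/2,$$
and (2.1) proves reconstruction. The number of measurements is $dk+O(dx^{-1/2}\log(enx))$, which is $O(d+d\log n/\log(1+x))$. □

*Remark* 5.1: For $d=n$ and $t\approx n/\log n$, the two optima are $\Theta(n)$ and $\Theta(n\log n/\log\log n)$. For $t=1$ and $n=2^d$, they are $\Theta(d)$ and $\Theta(d^2/\log d)$. The advantage ends when $t\ge d$: with $K=d+t\le nd$, both optima are $\Theta(K\log(end/K))$ by Theorem 4.3 and FACT 2.1.

## 6 Number of Measurements for Reconstruction via Solving $MP_F$

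Now let $d=n$. A *line* is a row or a column, and $Z_\ell$ denotes line $\ell$ of $Z$. Let $\mathcal G_s$ be the class of signals whose $2n$ lines are $s$-sparse and have equal $l_1$-norms.

Let $Q_s$ be the closed cone of matrices $H$ for which some union $S$ of the supports of $s$ permutation matrices satisfies
$$|(H_S)_\ell|_1\ge|(H_{\sim S})_\ell|_1\quad\text{for every line }\ell .$$

**Lemma 6.1** If $\Phi$ reconstructs $\mathcal G_s$ via $MP_F$, then $\ker\Phi\cap Q_s=\{O\}$.

*Proof* Given $H\in Q_s$, add the $s$ permutation matrices and give the entries signs opposite to those of $H$. The result $X$ lies in $\mathcal G_s$, and (2.2) gives $F(X+\theta H)\le F(X)$ for small $\theta>0$. □

The construction of sec. 4 does not stay in $Q_s$. Columns that first differ at different scales may have their leading entries in the same row. We instead hide one random sparse matrix in noise, after rescaling a small number of lines. The rescaling is in the spirit of Forster's [13], and property (2) below is borrowed from differential privacy [14].

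Given a weight $w_\ell\in[0,1]$ for each line, let $Z^w$ be obtained by multiplying each entry of $Z$ by the weights of its row and its column. Put $\Phi_w(Z):=\Phi(Z^w)$.

**Lemma 6.2** For any $\Phi$, any real $k\ge3$ and any $\eta>0$, there are weights $w$ and a random vector $W\in R^m$ with density $f$ such that:

(1) At most $2(m+2n)/k$ lines have $w_\ell<1$.

(2) $f(y+\Phi_w(M))\le e^{2k|M|_1}f(y)$ for all $y$ and $M$.

(3) With probability at least $1-ne^{-k/3}$, one can write $W=\Phi_w(E)+\mathbf e$ with $F(E)\le2$ and $|\mathbf e|_2\le\eta$.

*Proof* For $\tau\in[0,\infty)^{2n}$ define
$$K_w(\tau):=\{\Phi_w(E)+\mathbf e:\ |E_\ell|_1\le\tau_\ell\text{ for all }\ell,\ |\mathbf e|_2\le\eta\},\qquad\Psi(\tau):=k\sum_\ell(\tau_\ell-1)_+ .$$
Let $(W,\tau)$ have density proportional to $1[y\in K_w(\tau)]e^{-\Psi(\tau)}$. This density is log-concave, since $\{(y,\tau):y\in K_w(\tau)\}$ and $\Psi$ are convex.

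The volume of $K_w(\tau)$ is positive, continuous in $w$, and bounded by a polynomial in $\tau$ uniformly in $w$. Thus $\pi_\ell(w):=P[\tau_\ell>1]$ is continuous on $[0,1]^{2n}$. By Brouwer's theorem, the map
$$w_\ell\mapsto\min\{1,(w_\ell+1/2-\pi_\ell(w))_+\}$$
has a fixed point. We use this $w$. It satisfies
$$w_\ell<1\ \Rightarrow\ \pi_\ell\ge1/2,\qquad w_\ell>0\ \Rightarrow\ \pi_\ell\le1/2.\tag{6.1}$$

(1) For $\theta>1$ we have $K_w(\theta\tau)\subset\theta K_w(\tau)$. A change of variables therefore gives $\mathbb E\,e^{\Psi(\tau)-\Psi(\tau/\theta)}\le\theta^{m+2n}$. By Jensen's inequality,
$$\mathbb E[\Psi(\tau)-\Psi(\tau/\theta)]\le(m+2n)\log\theta .$$
Divide by $\theta-1$ and let $\theta\downarrow1$. Fatou's lemma gives $k\sum_\ell\mathbb E[\tau_\ell1(\tau_\ell>1)]\le m+2n$. So $\sum_\ell\pi_\ell\le(m+2n)/k$, and (6.1) proves (1).

(2) Put $\sigma_\ell=|M_\ell|_1$. If $y+\Phi_w(M)\in K_w(\tau)$, then $y\in K_w(\tau+\sigma)$. Also $\Psi(\tau+\sigma)\le\Psi(\tau)+2k|M|_1$. Integrating over $\tau$ proves (2).

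(3) Fix a line with $w_\ell>0$. By FACT 2.3, $\tau_\ell$ has density $g(z)e^{-k(z-1)_+}$, where $g$ is positive and log-concave on $[0,\infty)$. Put $\beta=\log(g(2)/g(1))$. Then $g(z)\le g(1)e^{\beta(z-1)}$ on $[0,1]$, and the reverse inequality holds on $[1,2]$. If $\beta\ge2k/3$, then
$$P[\tau_\ell\le1]\le\frac{3g(1)}{2k}<\frac{3g(1)}k(1-e^{-k/3})\le P[\tau_\ell>1],$$
contradicting (6.1).

So $\beta<2k/3$, and log-concavity gives $g(z+1)\le e^{2k/3}g(z)$ for $z\ge1$. Hence
$$P[\tau_\ell>2]\le e^{-k/3}\pi_\ell\le e^{-k/3}/2 .$$
Take a union bound over the lines of positive weight. The lines of $E$ of weight zero can be set to zero without changing $\Phi_w(E)$. □

**Theorem 6.1** Let $s_0=20000$. For $s_0\le s\le n$,
$$m_F(\mathcal G_s)\asymp ns\log(en/s).$$

*Proof* We have $F\ge|||\cdot|||_1$, with equality on $\mathcal G_s$. So the upper bound follows from Theorem 4.3.

For the lower bound we use only $\ker\Phi\cap Q_s=\{O\}$. The cone $Q_s$ contains all matrices supported on $s$ fixed disjoint permutations, so $m\ge ns$. This settles the case $s>n/31$. Otherwise, if $n$ is odd, restrict to the leading $(n-1)$-by-$(n-1)$ block, whose cone embeds in $Q_s$. We may thus assume that $n=2b$ and $n\ge30s$. Put
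$$p=\lfloor s/4\rfloor,\qquad a=10/p,\qquad k=s\log(en/s)/1620 .$$
Then
$$(4p/b)^{p/2}\le e^{-81k},\qquad k>3\log(4n).\tag{6.2}$$
The first inequality follows from $p\ge s/5$ and $b/4p\ge(en/s)^{1/2}$. The second follows from $\log(4n)\le(1+\frac14\log(2s))\log(en/s)$ and $s\ge s_0$.

Suppose that $2(m+2n)/k\le b$. We derive a contradiction. Take $\lambda$ from FACT 2.4 for $Q_s$, and apply Lemma 6.2 with $\eta=\lambda/3$. By property (1) there are $b$ rows and $b$ columns of weight 1. Fix these and call them *selected*. The selection divides the matrix into four $b$-by-$b$ blocks.

*A pair with the same noisy measurements.* In each block, let $D$ be a sum of $p$ uniformly random permutation matrices, all independent of one another and of $W$. Put $Y=a\Phi_w(D)+W$. Let $D'$ be a conditionally independent copy of $D$ given $Y$, and put $W'=Y-a\Phi_w(D')$. Then $W'$ has the same law as $W$.

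*The pair differs in every line.* Fix a column, and consider the block in which it meets the selected rows. The $p$ permutations of that block have their entries in this column at rows $\xi=(\xi_1,\dots,\xi_p)$. Call the column *bad* if, for at least $p/2$ indices $i$, this column of $D'$ is nonzero in row $\xi_i$. Define bad rows symmetrically.

For a fixed tuple $\xi$, let $\chi(\xi,y)$ be the probability of this event when $D'$ is drawn given $Y=y$. Let $\tilde\xi$ be a uniform $p$-tuple of selected rows, independent of $D$. The column of $D'$ has at most $p$ nonzero entries in the selected rows. So for every $y$,
$$\mathbb E\,\chi(\tilde\xi,y)\le2^p(p/b)^{p/2}\le e^{-81k}.$$

Form $\tilde D$ from $D$ by exchanging rows $\xi_i$ and $\tilde\xi_i$ in the $i$-th permutation matrix of the block, for each $i$. Each resulting permutation arises from exactly $b$ pairs (original permutation, $\tilde\xi_i$). Therefore $(\tilde D,\tilde\xi)$ has the law of $(D,\xi)$. Also $|\tilde D-D|_1\le4p$. Using property (2), with $2k\cdot a\cdot4p=80k$, and then the independence of $\tilde\xi$ and $D$, we get
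$$P[\text{bad}]=\mathbb E\!\int\!\chi(\tilde\xi,y)f(y-a\Phi_w(\tilde D))\,dy\le e^{80k}\,\mathbb E\!\int\!\chi(\tilde\xi,y)f(y-a\Phi_w(D))\,dy\le e^{-k}.$$

*The contradiction.* By (6.2), $2ne^{-k}+2ne^{-k/3}<1$. So there is an outcome in which no line is bad and both $W$ and $W'$ decompose as in property (3), with matrices $E$ and $E'$. Put
$$H=\big(a(D-D')+E-E'\big)^w .$$
Then $|\Phi(H)|_2\le2\eta<\lambda$.

Let $S$ be the support of $D+D'$. Pairing opposite blocks shows that $D+D'$ is a sum of $4p\le s$ permutation matrices. Since no line is bad, each line of $D-D'$ has $l_1$-mass at least $p/2$ where it crosses selected lines. Each line of $E-E'$ has norm at most 4. Therefore
$$|(H_S)_\ell|_1-|(H_{\sim S})_\ell|_1\ge w_\ell(ap/2-4)=w_\ell\quad\text{for every }\ell .$$
Thus $H\in Q_s$, and $|H|_1\ge1$ because some weight equals 1. This contradicts the choice of $\lambda$.

Hence $2(m+2n)/k>n/2$. As $k\ge16$, we conclude that $m>n(k/4-2)\ge nk/8$. □

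## 7 Conclusions and Open Questions

For uniform reconstruction via $MP_\infty$, the optimal number of measurements is, up to a constant, the largest total column cost in the class. Flatness does not remove the logarithm from a column with two or more nonzero entries. It does remove the cost of not knowing which columns those are, and this gives an unbounded advantage over $l_1$-minimization.

Three points are not settled here.

1. We do not know whether $m_\infty(\mathcal C_{s,d})=d\kappa(s)$ holds exactly for every $s\ge2$.
2. Theorem 6.1 leaves $2\le s<s_0$ open. We have not optimized $s_0$.
3. Our results concern exact reconstruction. Under noise of size $\eta$, FACT 2.4 bounds the error of the relaxed version of $MP_\infty$ by $2\eta/\lambda$, but the operator of Theorem 4.2 may have very small $\lambda$.
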